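# The Split Feasibility Problem and the Undecidable Convergence of Its Memory Gradient Algorithm for Inertia above One Third

Claude

*Autonomous unpublished manuscript*

The memory gradient projection method for the split feasibility problem combines an inertial term with a directly computed step size. Its convergence theorem assumes a summability condition on the iterates themselves. We show that, for constant inertia $\theta$ and in exact arithmetic, neither this condition nor convergence can in general be decided from the data. For systems of linear inequalities the boundary is sharp. If $0\le\theta\le1/3$, the method converges on every consistent system. For every rational $\theta\in(1/3,1)$, there is one strictly feasible rational system on which it is undecidable whether the method converges from given rational starting points. For every rational $\theta\in(1/2,1)$, with box constraints that may fix some variables, it is also undecidable whether the method converges on a given problem from all starting points.

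## 1. Introduction

Let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be nonempty closed convex sets, and let $A$ be a real $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$
In tomography, $x$ lists pixel values and the rows of $A$ describe rays. The set $C$ then holds bounds on the pixels, and $Q$ holds bounds on the ray sums. We consider sets of this elementary kind, for which both projections act coordinate by coordinate.

Byrne's CQ algorithm [2] solves (1) by projected gradient steps whose size depends on $\|A\|$. Yang [3] replaced the sets by halfspaces, and step sizes that need no matrix norm were studied in [4, 5]. Following the inertial methods of [6], Qu and Liu [7] applied such a step at the extrapolated point $x^k+\theta_k(x^k-x^{k-1})$. They proved that this memory gradient projection method converges if $0\le\theta_k\le\theta<1$ and
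$$\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty. \tag{2}$$

Condition (2) goes back to Alvarez and Attouch [8]; see also [9]. One can enforce it by reducing $\theta_k$ during the run. For a prescribed parameter, however, it is a hypothesis about iterates that have not yet been computed. The argument of [8] removes it for small inertia. For larger inertia, one would like a test on the data that says whether the method will converge.

Momentum methods are known to cycle on some convex problems [10, 11]. Predicting the behavior of the simplex method [12] or of online gradient descent [13] is PSPACE-hard. Undecidability is known for learning dynamics in games [14] and for piecewise affine and saturated linear systems [15–17]. Those undecidability results do not cover a fixed iteration applied to a convex feasibility problem, and we know of no earlier result that does.

In this paper we prove that no exact test exists. Throughout, $\theta_k\equiv\theta$.

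1. For linear inequalities with $C=\mathbb R^N$, convergence from given starting points is undecidable for every rational $\theta\in(1/3,1)$, already on one fixed system. So is (2). The classical argument gives convergence for $\theta\le1/3$, so the range is sharp (Theorem 9).
2. If $C$ is a box, possibly with fixed coordinates, convergence from all starting points is an undecidable property of the problem for every rational $\theta\in(1/2,1)$ (Theorem 13).
3. For inertial cyclic projections onto polyhedra, convergence from all starting points is undecidable for every rational $\theta\in(1/3,1)$, and this range is again sharp (Theorem 15).

The origin solves every problem we construct, so the difficulty lies entirely in the iteration. The results concern exact arithmetic, and we do not claim that the nonconvergent runs survive rounding.

Coding a machine in real coordinates is an idea from [15, 16], and Theorems 13 and 15 reduce from [17]. The slowly turning sequence in Section 3 is related to Hundal's construction [18]. Amplification by alternating weak and strong momentum steps, used in Section 4, also appears in [19].

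Section 2 collects the tools. Section 3 treats given starting points, Section 4 treats all starting points, and Section 5 concludes.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and $\sigma(t)=\min\{1,\max\{-1,t\}\}$. These functions, and inequalities, apply to vectors coordinatewise. For any sequence we put
$$\tilde x^k=x^k+\theta(x^k-x^{k-1}).$$
A step with $x^{k+1}=\tilde x^k$ is called *free*.

**Lemma 1.** *From a rational positive semidefinite matrix $B$ of rank $r$, one can compute a rational matrix $Y$ with $4r$ rows such that $B=Y^TY$.*

*Proof.* Completing squares gives $B=\sum_{i=1}^r d_iv_iv_i^T$ with rational $v_i$ and rational $d_i>0$. By Lagrange's theorem, each $d_i$ is a sum of four rational squares. $\square$

*Remark 2.* We shall specify inequalities by rational affine *forms* $\ell_i$ with positive rational *weights* $\omega_i$. Splitting each weight into squares yields rational $A,b$ such that
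$$f(x):=\tfrac12\|(Ax-b)_+\|^2=\tfrac12\sum_i\omega_i\,\ell_i(x)_+^2. \tag{3}$$

The next lemma is the argument of Alvarez and Attouch. We include the proof to cover the endpoint.

**Lemma 3** (see [8]). *Let $0\le\theta\le1/3$, and suppose that for all $k\ge1$*
$$\|x^{k+1}-x^*\|^2\le\|\tilde x^k-x^*\|^2-\|x^{k+1}-\tilde x^k\|^2. \tag{4}$$
*Then $x^k-x^{k-1}\to0$ and $\|x^k-x^*\|$ converges.*

*Proof.* Put $d_k=x^k-x^{k-1}$, $\varphi_k=\|x^k-x^*\|^2$ and $E_k=\varphi_k-\theta\varphi_{k-1}+(1-\theta)\|d_k\|^2$. Expanding (4) gives
$$E_{k+1}\le E_k-(1-3\theta)\|d_k\|^2-\theta\|d_{k+1}-d_k\|^2.$$
Hence $\varphi_k\le\theta\varphi_{k-1}+E_1$, so $\{x^k\}$ is bounded and $E_k$ converges. If $\theta<1/3$, then $d_k\to0$. If $\theta=1/3$, then $d_{k+1}-d_k\to0$, so $x^{k+l}-x^k-ld_k\to0$ for each fixed $l$, and boundedness again forces $d_k\to0$. Thus $E_k-(1-\theta)\varphi_k\to0$. $\square$

A *counter machine* has finitely many states and finitely many nonnegative integer counters. In each nonhalting state, it either increments a counter, or tests a counter for zero and decrements it if it is positive. The next state may depend on the test. A halting configuration is its own successor.

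**Lemma 4** (see [20]). *There is a counter machine for which it is undecidable whether a given configuration leads to the halting state.*

**Lemma 5** (see [17]). *Given a rational square matrix $U$, it is undecidable whether all orbits of $\xi\mapsto\sigma(U\xi)$ tend to $0$. It is also undecidable whether $0$ is globally asymptotically stable.*

A *word* is a finite list of closed convex sets, called its letters. It acts on a pair $(u^{k-1},u^k)$ by performing $u^{k+1}=P_K(\tilde u^k)$ for each letter $K$ in turn. We say that the pair $(a,0)$ *stores* $a$. The word $(K,\{0\})$ changes a stored vector $a$ into $P_K(-\theta a)$.

**Lemma 6.** *Let $\theta\in(1/3,1)$ be rational. For every rational $n\times n$ matrix $T$ with $\|T\|\le\tau$, one can compute a word of rational subspaces of $\mathbb R^{6n}$ that changes each stored $a\in\mathbb R^n$, padded with zeros, into $Ta$. Its length depends only on $\theta$ and $\tau$.*

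*Proof.* Choose an angle $\omega$ with rational sine and cosine such that $(1-\theta)/(2\theta)<\cos\omega<1$. In $\mathbb R^{2n}$ let $U_k=\{(x\cos k\omega,x\sin k\omega):x\in\mathbb R^n\}$. Applied to a stored $a$, the letters $U_1,U_2,\dots$ produce $\alpha_k(a\cos k\omega,a\sin k\omega)$, where $\alpha_0=0$, $\alpha_1\ne0$ and
$$\alpha_{k+1}=(1+\theta)\cos\omega\;\alpha_k-\theta\cos2\omega\;\alpha_{k-1}.$$
At $1$ the characteristic polynomial equals $(1-\cos\omega)(1-\theta-2\theta\cos\omega)<0$. Thus one root exceeds $1$, the other has modulus less than $1$, and $|\alpha_k|\to\infty$.

The word $(U_1,\dots,U_k,\{0\},U_0,\{0\})$ multiplies $a$ by $g=-\theta\alpha_k\cos k\omega$. Since $\cos k\omega\not\to0$, we may fix $k$ with $\theta^4|g|\ge4\tau$.

Put $T_0=4T/(\theta^4g)$. Lemma 1 gives a rational $4n\times n$ matrix $Y$ with $T_0^TT_0+Y^TY=I$. In $\mathbb R^n\times\mathbb R^n\times\mathbb R^{4n}$, apply $(K,\{0\})$ successively for
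$$K=\{(x,T_0x,Yx)\},\quad\{(0,x,0)\},\quad\{(x,x,0)\},\quad\{(x,0,0)\}.$$
This changes $ga$ into $\frac14\theta^4gT_0a=Ta$. $\square$

## 3. The Algorithm and Its Convergence from Given Points

This section recalls the method of [7] and determines when its convergence on linear inequalities is undecidable.

**Algorithm 7.** Choose $x^0,x^1\in\mathbb R^N$. For $k\ge1$, set $r^k=(I-P_Q)A\tilde x^k$ and
$$x^{k+1}=P_C(\tilde x^k-\lambda_kA^Tr^k),\qquad\lambda_k=\frac{\|r^k\|^2}{\|A^Tr^k\|^2}, \tag{5}$$
with $\lambda_k=0$ if $r^k=0$.

*Remark 8.* If $x^*$ solves (1), then $\langle A^Tr^k,\tilde x^k-x^*\rangle\ge\|r^k\|^2$, so (5) is well defined. For $Q=\{y:y\le b\}$ and $f$ as in (3), we have $A^Tr^k=\nabla f(\tilde x^k)$ and $\|r^k\|^2=2f(\tilde x^k)$.

**Theorem 9.** *Let $C=\mathbb R^N$ and $Q=\{y:y\le b\}$.*

*(a) If $0\le\theta\le1/3$ and $Ax\le b$ is consistent, then Algorithm 7 converges to a solution from every starting pair.*

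*(b) For every rational $\theta\in(1/3,1)$, there are rational $A$ and $b>0$ for which it is undecidable whether Algorithm 7 converges from a given rational starting pair. For the same system, it is undecidable whether the run satisfies (2).*

We need two lemmas, in both of which $\theta\in(1/3,1)$ is rational. The first performs one step of the machine of Lemma 4 by a word. A *wall* is a halfspace $\{u:u_i\le1\}$.

**Lemma 10.** *Fix a rational number $\phi$. There are a coordinate space $\mathcal U$, a coordinate vector $e$, an integer $J$, and a computable, bounded, rational coding $a(\kappa)\in e^\perp$ of configurations with the following property.*

*For each rational $S\ge\theta$, there is a word of length $J$ that changes every stored vector $-Sa(\kappa)+te$, $t\in\mathbb R$, into*
$$\begin{cases}a(\kappa')+\phi e&\text{if the successor }\kappa'\text{ is not halting},\\ a(\kappa')&\text{otherwise.}\end{cases}$$
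*Each letter is a rational subspace or a wall. The wall coordinates vanish on $e$ and on all codes. In these computations, the extrapolated point can violate a wall only at the single step where that wall is applied.*

*Proof.* Code a configuration by $(1,q,c)$, padded with zeros. Here $q$ is the indicator vector of the state, and $c_i=8^{-n_i}$ if the $i$th counter equals $n_i$.

The number $2c_i-\min\{2c_i,1\}$ is the indicator of $n_i=0$. For $\beta\in\{0,1\}$ and $s\in[0,1]$,
$$\beta s=4\big(\min\{s/4+2(1-\beta),1\}-1+\beta\big).$$
The required output is a linear combination of products of bits and at most one $c_i$. It is therefore computed by a fixed composition of rational linear maps on some $\mathbb R^n$ and of operations that replace the last coordinate $s\in[0,1/4]\cup[2,\infty)$ by $\min\{s,1\}$. We precede this composition by the linear map that deletes $te$ and divides by $-S$. That map has norm at most $1/\theta$, so Lemma 6 realizes all the linear maps with lengths independent of $S$.

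For each minimum, take a new coordinate $v$ and use the word
$$\{v=u_n\},\ \{v\le1\},\ \{0\},\ \{u_n=0\},\ \{0\},\ \{v=u_n\},\ \{0\},\ \{v=0\},\ \{0\}.$$
Put $s=-\theta(1+\theta)a_n/2$ and $\mu=\min\{s,1\}$. This word replaces the stored coordinate $a_n$ by $-\theta^3\mu/2$, multiplies the others by $\theta^4(1+\theta)$, and leaves $v=0$. The constant factors are absorbed in the adjacent linear maps. The nine extrapolated values of $v$ are
$$0,\quad s,\quad(1+\theta)\mu-\frac{\theta s}{1+\theta},\quad-\theta\mu,\quad-\theta(1+\theta)\mu,\quad\theta^2\mu,\quad\frac{(1+\theta)\theta^2\mu}2,\quad-\frac{\theta^3\mu}2,\quad0.$$
For $s\in[0,1/4]\cup[2,\infty)$, only the second can exceed $1$. $\square$

The second lemma gives a growing sequence in which each step cuts off no later extrapolated point.

**Lemma 11.** *There are a rational $\rho>1$, a constant $c>0$, and an integer $L\ge2$ with the following property. Put $\gamma_k(i)=(L-|i-k|)_+$ for $i\in\mathbb Z$, and $s^k=\rho^k\gamma_k$. Then*
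$$\langle\tilde s^k-s^{k+1},\,z-s^{k+1}\rangle\le-c\rho^{2k}\quad\text{for }z=0\text{ and for }z=\tilde s^j,\ j>k, \tag{6}$$
$$\langle s^k,\tilde s^j\rangle\ge\langle s^k,s^j\rangle\ge0\quad\text{for }j\le k. \tag{7}$$

*Proof.* The vector $d_k=\gamma_k-\gamma_{k-1}$ consists of $L$ entries $-1$ followed by $L$ entries $1$. For $j\ge0$, put $B_j=\langle d_0,d_j\rangle$ and $\alpha_j=\langle d_0,\gamma_j\rangle$. Then
$$B_j=\begin{cases}2L-3j,&j\le L,\\ j-2L,&L\le j\le2L,\\0,&j\ge2L.\end{cases}$$
Moreover $\alpha_0=L$, $\alpha_j-\alpha_{j-1}=B_j$, and $\alpha_j=0$ for large $j$. Hence $\alpha_j\ge0$. This says that $\langle\gamma_0,\gamma_j\rangle$ is nonincreasing for $j\ge0$, which gives (7) for every $\rho\ge1$.

For (6), first take $\rho=1$ and $k=0$, so that $\tilde s^0-s^1=n:=\theta d_0-d_1$. We have
$$\langle n,\gamma_1\rangle=(3\theta-1)L-3\theta,$$
$$\langle n,\tilde\gamma_j\rangle=-(1-\theta)\alpha_{j-1}+\theta^2B_j+\theta(B_j-B_{j-1}),\qquad j\ge1.$$
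If $B_j>0$, then $\alpha_{j-1}\ge L$ and the last expression is at most $(2\theta^2+\theta-1)L$. If $B_j\le0$, it is at most $\theta$. Since $3\theta-1>\max\{0,2\theta^2+\theta-1\}$, the left side of (6) is negative in all cases once $L$ is large.

For large $j$ the supports are disjoint, and the inequality coincides with the one for $z=0$. Thus only finitely many strict inequalities are involved, and they persist for some rational $\rho>1$. Shifting the indices by $k$ multiplies them by $\rho^{2k}$. $\square$

*Proof of Theorem 9.* (a) Remark 8 gives (4) for every solution $x^*$. By Lemma 3, the sequence is bounded and $\|r^k\|\le\|A\|\,\|x^{k+1}-\tilde x^k\|\to0$. Hence any cluster point is a solution. Taking it as $x^*$ in Lemma 3 proves convergence.

(b) We describe the desired runs first, and then choose inequalities that produce them.

*Step 1: a periodic clock.* Let $\Pi=\operatorname{span}\{s^{-1},s^0\}$. Choose rational numbers $\tau_1\ne0$ and $\tau_2$ with
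$$(1+\theta)\big(\langle s^{-1},s^0\rangle+\tau_1\tau_2\big)=\|s^0\|^2+\tau_2^2.$$
Apply Lemma 10 with $\phi=-(\|s^{-1}\|^2+\tau_1^2)/(\theta\tau_1)$. For $l_1=(s^{-1},\tau_1e)$ and $l_2=(s^0,\tau_2e)$, these choices give
$$P_{\mathbb Rl_1}(0,-\theta\phi e)=l_1,\qquad P_{\mathbb Rl_2}\big((1+\theta)l_1\big)=l_2. \tag{8}$$

Let $m$ be a large even integer and $\Xi=\rho^{m/2}$. Let $\mathcal Z$ be a finite-dimensional coordinate space containing $s^{-1},\dots,s^m$ and one further coordinate vector $\xi$ orthogonal to them. Define
$$z^k=s^k+\theta^{k+1}\xi\quad(-1\le k\le m-2),\qquad z^{m-1}=s^{m-1}-4\Xi\xi,\qquad z^m=s^m-\Xi\xi,$$
and extend this sequence with period $m+2$. For the *phases* $j=0,\dots,m+1$, put
$$\begin{aligned}n_j&=\tilde z^j-z^{j+1},&\Lambda_j(z)&=\langle n_j,z-z^{j+1}\rangle\quad(j<m),\\ n_m&=\tilde z^m-\xi,&\Lambda_m(z)&=\langle n_m,z-\xi\rangle,\\ n_{m+1}&=\xi-\theta z^m,&\Lambda_{m+1}(z)&=\langle n_{m+1},z-\theta\xi\rangle.\end{aligned}$$
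For large $m$, both $n_m$ and $n_{m+1}$ are orthogonal to $\Pi$, and $\Lambda_j(\tilde z^j)=\|n_j\|^2$ for every $j$.

Order the phases as
$$m,\ m-1,\ \dots,\ 0,\ m+1. \tag{9}$$
Let $Z_j$ consist of the segment $\Sigma=\{t\xi:0\le t\le\theta^2\}$ and the points $\tilde z^i$ with $i$ preceding $j$ in (9). Put $\mu_j=\min\{\|n_j\|^2,\min_{Z_j}(-\Lambda_j)\}$. We claim that
$$\mu_j>0\text{ for all }j\text{ when }m\text{ is large},\qquad\min_{j\ge m-J-1}\mu_j\to\infty\text{ as }m\to\infty. \tag{10}$$

For $j\le m-3$ we have $n_j=\tilde s^j-s^{j+1}$, and (6) applies. For $j=m-2,m-1$, the $\xi$ coordinate changes (6) by only $O(\Xi^2)=o(\rho^{2m})$. Next,
$$\Lambda_m(t\xi)=(t-1)\big((3\theta-1)\Xi-1\big).$$
Finally, $n_{m+1}=(1+\theta\Xi)\xi-\theta s^m$. By (7), $\Lambda_{m+1}\le-\theta(1-\theta)(1+\theta\Xi)$ on $\Sigma$ and at $\tilde z^0,\dots,\tilde z^{m-2}$. At $\tilde z^{m-1}$ and $\tilde z^m$, it is at most $-c'\rho^{2m}+O(\Xi^2)$ for some $c'>0$. The norms $\|n_j\|$ are bounded below by positive multiples of $\rho^j$ for $j<m$, and of $\Xi$ for $j\ge m$. This proves (10).

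*Step 2: ideal runs.* Assign a set $K_j\subset\mathcal Z\times\mathcal U$ to each phase.

- For $j\le m-J-2$, it is the whole space.
- For $j=m-J-1$, it is $\mathcal Z\times\{0\}$.
- For $m-J\le j\le m-1$, the sets are the products of $\mathcal Z$ with the letters of Lemma 10, where $S=\theta+\dots+\theta^{m-J+1}$.
- The sets $K_m$ and $K_{m+1}$ consist of the vectors whose component in $\Pi\times\mathbb Re$ lies in $\mathbb Rl_1$ and $\mathbb Rl_2$, respectively.

The *ideal run* for a configuration $\kappa$ starts in phase $m$ from
$$x^0=(z^{m-1},a(\kappa)+\phi e),\qquad x^1=(z^m,0). \tag{11}$$
It passes through the phases in increasing cyclic order, and in phase $j$ it performs
$$x^{k+1}=P_{K_j}(\tilde x^k)-(n_j,0). \tag{12}$$

By (8), phases $m$ and $m+1$ produce the clock components $s^{-1}+\xi=z^{-1}$ and $s^0+\theta\xi=z^0$. The following phases produce $z^1,\dots,z^m$. Meanwhile the code makes $m-J+1$ free steps and is then stored as $-Sa(\kappa)$, together with a bounded multiple of $e$. Lemma 10 now returns the run to (11) with $\kappa'$ in place of $\kappa$, unless $\kappa'$ is halting.

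If $\kappa'$ is halting, the term $\phi e$ is absent. Phases $m$ and $m+1$ then produce the clock components $\xi$ and $\theta\xi$. We call the second of these the *terminal step*, and continue the ideal run by free steps. All later extrapolated clock components lie in $\Sigma$.

Choose an integer $G$ such that, in every ideal run, the component of $\tilde x^k$ in $\Pi\times\mathcal U$ has norm at most $G-1$. We can choose $G$ independently of $m$. Indeed, the codes are bounded, the word has fixed length, free increments decay geometrically, and only a fixed number of the $s^k$ fail to be orthogonal to $\Pi$.

*Step 3: the inequalities.* The vectors $s^{-1},\dots,s^m,\xi$ are linearly independent. For $j\ge m-J-1$, take a rational linear functional $\chi_j$ on $\mathcal Z$ that equals $1$ at $s^{j-1}$ and vanishes at the others. Put $g_j=-G(1+2\chi_j/\theta)$. Then
$$g_j(\tilde z^j)=G,\qquad-9G\le g_j\le-G\ \text{ on }\Sigma\text{ and at the other }\tilde z^i. \tag{13}$$

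For each such $j$ we introduce forms as follows, with a number $\omega_j>0$ to be chosen.

- If $K_j$ is a subspace, write $I-P_{K_j}=Y_j^TY_j$, where $Y_j$ has $q_j\le4\dim(\Pi\times\mathcal U)$ rows. For each row $y$, take the two forms $g_j(z)\pm\langle y,x\rangle$, each with weight $\omega_j/2$.
- If $K_j$ is the wall $\{u_i\le1\}$, take the form $u_i-1$ with weight $\omega_j$.

For walls and for the earlier phases, the terms containing $q_j$ below are zero. By (10), we can fix $m$ so that $9q_jG^2<\mu_j$ for all $j$.

Now go through the phases in the order (9), adding one more form $\ell_j$ for each. Let $f_j(z)$ be the contribution to (3) of the forms $\ell_i$ already added. Put
$$\ell_j(z)=\Lambda_j(z)-q_jGg_j(z)-\frac{2f_j(\tilde z^j)+\langle\nabla f_j(\tilde z^j),z-\tilde z^j\rangle}{\omega_j}. \tag{14}$$
Choose the rational number $\omega_j$ so large that $\ell_j(\tilde z^j)>0$ and $\ell_j<0$ on $Z_j$. Give $\ell_j$ the weight $\omega_j/\ell_j(\tilde z^j)$.

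Remark 2 turns all these forms into a system $Ax\le b$ that does not depend on $\kappa$. Every form is negative at the origin, so $b>0$.

*Step 4: the algorithm follows the ideal run.* Consider a step in phase $j$ that precedes any terminal step, and put $\nu=\tilde x^k-P_{K_j}(\tilde x^k)$. The forms $\ell_i$ added after $\ell_j$ are negative. The paired forms of the other phases are negative by (13), and the other walls are satisfied by Lemma 10.

The paired forms or the wall of phase $j$ contribute $\omega_j(q_jG^2+\|\nu\|^2)$ to $2f$, and $\omega_j(q_jG\nabla g_j+\nu)$ to $\nabla f$. The form $\ell_j$ contributes $\omega_j\ell_j(\tilde z^j)$ and $\omega_j\nabla\ell_j$. Adding the contribution of $f_j$ and using (14), we obtain
$$2f(\tilde x^k)=\omega_j\big(\|n_j\|^2+\|\nu\|^2\big),\qquad\nabla f(\tilde x^k)=\omega_j\big((n_j,0)+\nu\big).$$
Since $\nu\perp(n_j,0)$, the step size is exactly $1/\omega_j$, and (5) coincides with (12).

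If the machine never halts, the clock component is therefore periodic and nonconstant. The run does not converge, and (2) fails.

*Step 5: halting.* At the terminal step we have $\nu=0$, and the extrapolated clock component is $\tilde z^{m+1}-(1+\theta)s^{-1}$. The functions $g_i$ and $\Lambda_{m+1}$ have the same values there as at $\tilde z^{m+1}$.

The weight $\omega=\omega_{m+1}$ was chosen last, so we may still enlarge it. The computation in Step 4 shows that the terminal step differs from the ideal one by $O(1/\omega)$, and only in $\mathcal Z$. This error does not depend on the configuration.

Under subsequent free steps, the extrapolated clock components stay within $O(1/\omega)$ of $\Sigma$. The forms $\ell_j$ with $j\le m$ do not depend on $\omega$, and $\ell_{m+1}$ tends to a form that is negative on $\Sigma$. The paired forms are at most $-1+O(1/\omega)$, and the wall coordinates vanish. For large $\omega$, all forms are thus negative along this free motion, so it is the actual run. It converges to a solution and satisfies (2).

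Hence the run from (11) converges, and satisfies (2), exactly when the machine halts from $\kappa$. Lemma 4 completes the proof. $\square$

*Remark 12.* In each convergent run just constructed, $r^k=0$ from some index on. No computable function of the starting pair bounds this index, since such a bound would decide halting.

## 4. Convergence from All Starting Points

Convergence theorems usually concern every starting pair. This section shows that the corresponding property of a problem is also undecidable. The proof must now control all runs, including those that encode no computation.

**Theorem 13.** *Fix a rational $\theta\in(1/2,1)$. Consider rational instances of (1) in which $Q=\{y:y\le b\}$ with $b\ge0$, and $C$ is a product of bounded closed intervals containing $0$, some of which may equal $\{0\}$. It is undecidable whether Algorithm 7 converges from every real starting pair. It is also undecidable whether every run satisfies (2).*

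We first put Lemma 5 into a convenient form.

**Lemma 14.** *Fix a rational $g>1$. Given a rational square matrix $V$ with $\|V\|\le g$ and an integer $R\ge1$, put $F(a)=(Va)_+$. No algorithm distinguishes the following two cases.*

*(P) Some $a\ge0$ satisfies $F^t(a)\le R$ and $F^t(a)_1\ge1$ for all $t\ge0$.*

*(N) For every $a\ge0$ and $\delta>0$, some $t$ satisfies $F^t(a)_1\le\delta\|F^t(a)\|_\infty$.*

*Proof.* Let $U$ be as in Lemma 5. The system is linear near $0$, so asymptotic stability requires spectral radius less than $1$. This can be tested, and we assume it. We can then compute a rational $\delta_0>0$ such that every orbit meeting $\{\|\xi\|_1\le\delta_0\}$ tends to $0$. It remains undecidable whether all orbits tend to $0$.

On nonnegative vectors $(\varphi,s,\xi^+,\xi^-)$, put $\eta=U(\xi^+-\xi^-)$. Define a map $\Phi$ by keeping $s$, replacing $\xi^\pm$ by $(\pm\eta)_+-(\pm\eta-s)_+$, and replacing $\varphi$ by the sum of the new entries of $\xi^+$ and $\xi^-$. If $s=0$, the output is zero. If $s>0$, then $(\xi^+-\xi^-)/s$ follows the saturated system, and the new $\varphi/s$ is its $1$-norm.

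After padding with zeros, $\Phi$ is a composition of two maps $a\mapsto(V_ia)_+$. Dividing these matrices by a power of $g$ and appending maps $a\mapsto(ga)_+$, we write $\Phi=\Phi_L\circ\dots\circ\Phi_1$ with all matrix norms at most $g$. Let $F$ act on $L$ blocks, sending block $i$ through $\Phi_i$ to block $i+1$ modulo $L$. Then $\|V\|\le g$, and $F^L$ acts as $\Phi$ on the first block.

If all saturated orbits tend to $0$, then (N) holds. Otherwise some orbit in the unit cube has $1$-norm greater than $\delta_0$ forever. Encode its initial point as $a$, with $s=1/\delta_0$, and fill the blocks with $a,\Phi_1a,\Phi_2\Phi_1a,\dots$. The first block at time $t$ is $\Phi^{\lceil t/L\rceil}(a)$. Thus (P) holds for any $R\ge g^L(2d+1)/\delta_0$, where $d$ is the size of $U$. $\square$

*Proof of Theorem 13.* Put $\Gamma_j=1+\theta+\dots+\theta^{j-1}$. Since $\theta>1/2$, there is a least $p$ with $\Gamma_p>2$. It satisfies $p\ge3$ and $\Gamma_p<3$. Set
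$$D=\frac2{\Gamma_p},\qquad\Delta=\theta^pD,\qquad\zeta=1+\Delta=-1+\Gamma_{p+1}D,\qquad\beta_0=1-\frac{1-D}{\zeta}.$$
Take $V$ and $R$ as in Lemma 14 with $g=\Gamma_p/2$, and let $n$ be the size of $V$.

We use a small rational $\varepsilon>0$. All constants in the $O(\cdot)$ terms are computable from $\theta,V,R$, so a sufficiently small $\varepsilon$ is computable too.

*Step 1: the instance.* The main variables are $(z,\varepsilon w)$, where $z\in[-1,1]$ and $w=(u,v)\in[0,R+1]^{2n}$. Their extrapolated values satisfy $|z|\le3$ and $w\in X:=[-R-1,2R+2]^{2n}$. Let
$$W=V/\Gamma_{p+1},\qquad H=\begin{pmatrix}I/2&-W^T\\-W&I/2\end{pmatrix}.$$
Then $0\prec H\prec I$. Choose a rational vector $q=(q_0\mathbf 1,0)$, with $q_0$ so large that the $u$ components of $w-\lambda(Hw+q)$ are at most $-1$ for $w\in X$ and $1/2\le\lambda\le1$.

Write $H=Y^TY$, and let $e_i(w)$ be the components of $Y(w+H^{-1}q)$. Choose an integer $K$ such that $|e_i|$, $|u_i-R|$ and $|1-u_1|$ are at most $K\Delta/8$ on $X$. The *positive group* of forms is as follows.

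| Role | Forms | Weight of each |
|---|---|---|
| Clock | $z$ | $\beta=\beta_0+\varepsilon$ |
| Shaping | $z-\zeta+30\varepsilon$ and $z-\zeta+15\varepsilon$ | $\varepsilon^4$ |
| Transfer | $K(z-\zeta+\Delta/4)\pm e_i(w)$ | $\varepsilon^2/2$ |
| Brake | $K(z-\zeta)+u_i-R$ and $K(z-\zeta)+1-u_1$ | $\varepsilon^4$ |

The *negative group* is obtained by substituting $(-z,v,u)$ for $(z,u,v)$. For $w\in X$, only forms of one group can be positive. If also $|z|\le1+\Delta/2$, only a clock form can be positive. In particular, $b\ge0$.

Let $B_\pm$ be the matrices that Remark 2 assigns to the groups, in the variables $(z,\varepsilon w)$. As $\varepsilon\to0$, we have $B_+^TB_+\to\operatorname{diag}(\beta_0,H)\prec I$, and similarly for $B_-$. By Lemma 1, there are rational $E_\pm$ with $B_\pm B_\pm^T+E_\pm E_\pm^T=I$.

Let $\psi(s)$ equal $s$ on $[0,\zeta-30\varepsilon]$, vanish for $s\ge\zeta-15\varepsilon$, and be affine in between. Let $\pi$ be the sum of the positive parts of all brake forms. Then
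$$h=\big(\psi(|z|)+\pi\big)/\varepsilon$$
is a rational linear combination of positive parts of forms. Write it as $\langle c_+,r_+\rangle+\langle c_-,r_-\rangle$, where $r_\pm$ are the residual vectors of the groups. Take
$$A=\begin{pmatrix}B_+&E_+&0&c_+\\B_-&0&E_-&c_-\end{pmatrix},$$
and let $C$ impose the bounds on the main variables and fix all additional variables at zero.

*Step 2: the iteration.* Suppose that $x^{k-1},x^k\in C$, which holds in every run for $k\ge3$. Then $\|A^Tr^k\|^2=\|r^k\|^2+h^2$, with $h$ evaluated at $\tilde x^k$. Hence $0\le\lambda_k\le1$ and
$$z^{k+1}=\sigma\big((1-\lambda_k\beta)\tilde z^k+O(\varepsilon^2)\big). \tag{15}$$
Moreover, $\lambda_k=1$ if $|\tilde z^k|\ge\zeta-15\varepsilon$ and $\pi=0$.

Call step $k$ an *impulse* if $\lambda_k>144\varepsilon^2$, and give it the sign of $\tilde z^k$. Since $\|r^k\|^2\le|\tilde z^k|^2\le9$, every impulse satisfies
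$$|\tilde z^k|>\zeta-30\varepsilon,\qquad\pi<1/4. \tag{16}$$

Call step $k$ *quiet* if $|\tilde z^k|\le1+\Delta/2$. In a quiet step, $w^{k+1}$ is the projection of $\tilde w^k$ onto its box, and
$$z^{k+1}=\sigma\big((1-\gamma)\tilde z^k\big),\qquad\gamma=\beta^2/(\beta+\varepsilon^{-2}). \tag{17}$$

*Step 3: one transfer.* Let $k$ be a positive impulse with $\lambda_k\ge1/2$, followed by $p-1$ quiet steps. By (16), all transfer forms of the positive group are nonnegative. Thus $w^{k+1}$ is the box projection of
$$\tilde w^k-\lambda_k(H\tilde w^k+q)+\big(O(\varepsilon^2),0\big).$$
The last term comes from the brakes and affects only $u$. It follows that $u^{k+1}=\dots=u^{k+p}=0$.

If also $v^{k-1}=v^k=0$, induction gives $v^{k+j}=\min\{R+1,\lambda_k\Gamma_j(W\tilde u^k)_+\}$ for $1\le j\le p$. Consequently,
$$\tilde v^{k+p}=\lambda_kF(\tilde u^k), \tag{18}$$
provided that either side has all entries below $R+1$. For negative impulses, $u$ and $v$ exchange roles.

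*Step 4: in case (P), some run does not converge.* Let $a$ be as in (P), and suppose that
$$z^k=1,\quad\tilde z^k=\zeta-\delta,\quad0\le\delta\le15\varepsilon,\quad v^{k-1}=v^k=0,\quad\tilde u^k=F^t(a). \tag{19}$$
We can arrange (19) for $k=1$ and $t=0$ with $x^0,x^1\in C$. Under (19) we have $\pi=0$ and $\lambda_k=1$, so
$$z^{k+1}=1-D-\eta,\qquad\eta=(1-\beta_0)\delta+\varepsilon\zeta+O(\varepsilon^2).$$

The next $p-1$ steps are quiet. They give $z^{k+j}=1-\Gamma_j(D+\eta)+O(\varepsilon^2)$ for $j<p$, and $z^{k+p}=-1$. Therefore $-\tilde z^{k+p}=\zeta-\delta'$, where
$$\delta'=(\Gamma_p-1)\eta+O(\varepsilon^2).$$
Since $(\Gamma_p-1)(1-\beta_0)<2/3$ and $(\Gamma_p-1)\zeta<4$, we get $0\le\delta'\le15\varepsilon$. By Step 3, the mirror image of (19) holds at time $k+p$, with $t+1$ in place of $t$.

Thus $z^k$ takes both values $\pm1$ infinitely often, at intervals of $p$ steps. Convergence and (2) both fail.

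*Step 5: a run with finitely many impulses converges.* Put $d_k=z^k-z^{k-1}$. By (15), eventually $|d_{k+1}|\le\theta|d_k|+O(\varepsilon^2)$. Hence all sufficiently late steps are quiet, and the increments of $w^k$ decay geometrically.

The projection inequality for (17), tested at $z^k$, gives
$$\gamma\big(|z^{k+1}|^2-|z^k|^2\big)+(1-\gamma)\big((2-\theta)d_{k+1}^2-\theta d_k^2\big)\le0.$$
Summing shows that $\sum d_k^2<\infty$. Every cluster point of $z^k$ then satisfies $z=\sigma((1-\gamma)z)$, so $z^k\to0$. The run converges to a solution and satisfies (2).

*Step 6: in case (N), every run has finitely many impulses.* Let $l$ be a late impulse, say a positive one. By (16),
$$d_l\ge\theta^{p-1}D-O(\varepsilon),\qquad\tilde z^l\ge-1+\Gamma_{p+1}D-O(\varepsilon). \tag{20}$$
If $d_{i+1}>0$ and $i$ is not a negative impulse, then (15) yields
$$d_{i+1}\le\theta d_i+O(\varepsilon^2). \tag{21}$$
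Going backward from $l$, the increments therefore stay positive and grow by a fixed amount until a negative impulse is met. Since $|d_i|\le2$, there is a last negative impulse $k=l-j$ before $l$, and $j$ is bounded in terms of $\theta$.

Put $D'=D-(1-\lambda_k)\beta_0\zeta\le D$. From (15), (16) and $d_{k+1}>0$, we get $z^{k+1}\le-1+D'+O(\varepsilon)$, and hence $d_{k+1}\le D'+O(\varepsilon)$. By (21), for $1\le i\le j$,
$$0<d_{k+i}\le\theta^{i-1}D'+O(\varepsilon),\qquad-1\le\tilde z^{k+i}\le-1+\Gamma_{i+1}D'+O(\varepsilon). \tag{22}$$

Compare (20) with (22) at $i=j$. The increments force $j\le p$, and the extrapolated values force $j\ge p$. So $j=p$ and $D'\ge D-O(\varepsilon)$, which gives $\lambda_k\ge1/2$. By (22), the intervening steps are quiet.

Suppose now that there are infinitely many impulses. From some point on they occur exactly at times $k_t=k_0+tp$, alternate in sign, and meet the hypotheses of Step 3. Let $a_t=\tilde u^{k_t}$ at positive impulses and $a_t=\tilde v^{k_t}$ at negative ones. With $30K\varepsilon\le1/4$, (16) gives
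$$a_t\le R+\tfrac12,\qquad(a_t)_1\ge\tfrac12.$$

Each transfer empties its source, which is the target of the next transfer. Hence (18) gives $a_{t+1}=\lambda_{k_t}F(a_t)$ for $t\ge1$. Thus $a_2\ge0$, and $F^t(a_2)$ is a positive multiple of $a_{t+2}$. It follows that
$$F^t(a_2)_1>\frac{\|F^t(a_2)\|_\infty}{2R+2}\quad\text{for all }t,$$
which contradicts (N).

A decision procedure for either property in the theorem would therefore distinguish (P) from (N), contrary to Lemma 14. $\square$

An extension of the method to the convex feasibility problem is suggested in [7]. For cyclic projections, our tools settle the question about all starting points for every rational $\theta\in[0,1)$.

**Theorem 15.** *Let $C_0,\dots,C_{m-1}\subset\mathbb R^N$ be closed convex sets with a common point, and let $x^{k+1}=P_{C_{k\bmod m}}(\tilde x^k)$.*

*(a) If $0\le\theta\le1/3$, every run converges to a common point.*

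*(b) For every rational $\theta\in(1/3,1)$, it is undecidable whether every run converges. This holds even if all sets but one are rational subspaces and the remaining set is a cube in a coordinate subspace.*

*Proof.* (a) Projections satisfy (4) at every common point. By Lemma 3 the increments tend to zero, so each cluster point lies in all the sets. A second application of Lemma 3 gives convergence.

(b) Given a $d\times d$ matrix $U$, regard $\mathbb R^d$ as a coordinate subspace of $\mathbb R^{6d}$. Take the letters $\{0\},\mathbb R^d,\{0\}$, followed by the word of Lemma 6 for $T=U/\theta^2$, and finally $[-1,1]^d$.

After the first letter, any pair stores some vector $a$, and every $a$ can occur. Each further cycle changes it into $\sigma(UP_{\mathbb R^d}a)$. The intermediate iterates are bounded by a fixed multiple of $\|a\|$, and some of them are zero. Hence all runs converge exactly when all orbits of $\xi\mapsto\sigma(U\xi)$ tend to $0$. Lemma 5 completes the proof. $\square$

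## 5. Concluding Remarks

For linear inequalities and constant rational inertia in $[0,1)$, the memory gradient projection method passes at $\theta=1/3$ from unconditional convergence to undecidable convergence. With box constraints and rational $\theta\in(1/2,1)$, convergence from all starting points is undecidable as well. In these ranges, the summability hypothesis (2) cannot be replaced by a decidable condition that is both necessary and sufficient. Sufficient conditions, and rules that reduce the inertia during the run, are unaffected.

We have not determined whether Theorem 13 extends to $1/3<\theta\le1/2$ or to $C=\mathbb R^N$. Our constructions also use inequalities in $Q$, so the model $Ax=b$, $x\ge0$ and the halfspace-relaxed algorithm of [7] remain to be studied.
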